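\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newenvironment{proofsketch}{\par\addvspace{1ex}\noindent\textit{Proof sketch.}\enspace}{\qed\medskip}

\title{A Short Proof of the Sinay--Gonen Bound on Safe Free-Riding in Multi-Winner Approval Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Sinay--Gonen Bound}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
A voter in a committee election can sometimes gain by leaving approved candidates off her ballot. Such a drop is \emph{safe} if, whatever the ballots she has not seen, she keeps every approved candidate who would otherwise have been elected. Sinay and Gonen studied safe drops under $d$-RPAV, the Thiele rule with weights $d/(j+d-1)$ for $d\ge1$, where ballots are nonempty proper subsets of the candidates and ties are broken in a fixed order. They proved that, with $n$ voters and $k$ seats, a voter who knows at most $\lfloor dn/(k+2d-1)\rfloor-1$ other ballots has no safe and profitable drop.

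We give a short, self-contained proof of this theorem, with the same bound. We change the unknown ballots one approval at a time, along a sequence that does not depend on the contents of the known ballots. One exchange argument fixes all seats but one, and the drop backfires at the moment when the dropped candidates lose that seat.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When a council or a board is elected by approval ballots, a proportional rule gives less weight to voters who are already represented. This rewards \emph{free-riding}: a voter withholds her approval from a likely winner in order to count for more in the contest for another seat. Peters showed that the incentive is unavoidable under weak requirements of proportionality and efficiency~\cite{peters}. In particular, it is present under Proportional Approval Voting (PAV).

A free-rider may, however, lose the candidate she took for granted. Conitzer, Walsh and Xia studied voters with partial information who deviate only when doing so can help and cannot hurt~\cite{cwx}, and Bu, Song and Tao considered such agents in cake cutting~\cite{bst}. The \emph{RAT-degree} of Hartman, Segal-Halevi and Tao, named after risk-avoiding truthfulness, counts the reports that an agent must know before a deviation of this kind can exist~\cite{hst}. Related work treats the RAT-degree of tops-only voting rules~\cite{yoshimura}, strategic voting for committees under incomplete information~\cite{tsiaxiras}, and the risk of free-riding in multi-issue decisions~\cite{lmn}.

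Sinay and Gonen~\cite{sg} applied the RAT-degree to free-riding in committee elections. They introduced \emph{$d$-Regressive Proportional Approval Voting} ($d$-RPAV), which is PAV for $d=1$ and approaches Approval Voting as $d$ grows. Their main theorem~\cite[Theorem~5]{sg} states that, with $n$ voters and $k$ seats, knowing
\[
\left\lfloor \frac{dn}{k+2d-1}\right\rfloor-1
\]
other ballots never allows a voter to drop candidates safely and profitably. Here safety means that no approved winner is ever lost. Their proof, the only earlier one we know of, is a five-step construction with an extensive case analysis.

\subsection*{Our Contributions}

\paragraph{A short proof of the full bound.}
We prove the theorem in about a page, using no earlier result (Theorem~\ref{thm:main}). We work in the model of~\cite{sg}, in which ballots are nonempty proper subsets of the $m$ candidates. The proof covers every real $d\ge1$, every committee size $1\le k<m$, and every fixed tie-breaking order on committees. The bound for PAV is the case $d=1$ (Theorem~\ref{thm:pav}).

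\paragraph{Technique.}
Sinay and Gonen decide in advance which candidate the manipulator will lose. They select this candidate and a rival by running an auxiliary election on the known ballots and distinguishing four cases. They then solve for the numbers of unknown approvals that balance the two, once for each direction of the tie-break, and verify that enough unknown voters are available. Finally, they rule out the competing committees, type by type.

We ask only that \emph{some} dropped candidate be lost. This lets us use the same sequence of unknown ballots whatever the known ballots say. A single exchange argument shows that $k-1$ seats stay fixed along the sequence, and that the last seat goes to a dropped candidate at the start but not at the end. At a step where the dropped candidates lose the seat, the truthful ballot would have kept it for one of them. There is no auxiliary election, no vote count to solve for or to check for feasibility, and no case distinction on ties or on types of committees.

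Three ingredients come from~\cite{sg}: a block of $k-1$ candidates approved by all unknown voters, the exchange estimate in their swap lemma, and the observation in their Step~2 that the truthful ballot is worth at least one unknown approval. We prove the forms that we need. Their illustration for PAV, in which all known voters approve only the dropped candidate, also draws the block from the manipulator's ballot; we use one such candidate to make the exchange estimate strict. Changing a profile gradually until the outcome switches is a standard device, familiar from the pivotal-voter proofs of Arrow's theorem~\cite{barbera,geanakoplos}. Our contribution is the choice of the sequence and the treatment of the dropped candidates as a group, which together make the rest of the original argument unnecessary.

\subsection*{Organization}

Section~\ref{sec:prelim} describes the model. Section~\ref{sec:pav} states the bound for PAV and shows the argument on a small election. Section~\ref{sec:drpav} states the general theorem and outlines its proof, and Section~\ref{sec:conclusions} concludes. Appendix~\ref{app:proofs} contains the complete proof.

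\section{Preliminaries}
\label{sec:prelim}

We use the model and terminology of~\cite{sg}.

\subsection{Problem Definition}

An election has voters $N=\{1,\dots,n\}$, a set $C$ of $m$ candidates, and $k$ seats, where $1\le k<m$. A \emph{ballot} is a nonempty proper subset of $C$, and a \emph{profile} $(P_1,\dots,P_n)$ lists one ballot per voter. A \emph{committee} is a set of $k$ candidates. A rule $\mathcal R$ selects one committee for each profile.

\subsection{Thiele Rules}

Under the \emph{Thiele rule} with weights $w_1,\dots,w_k$, a voter who approves $r$ members of a committee $W$ contributes $w_1+\dots+w_r$ to $\mathrm{score}(W)$. A committee \emph{beats} another if its score is higher, or if the scores are equal and it comes earlier in a fixed linear order on committees. The rule selects the committee that beats all others. The order in~\cite{sg} is lexicographic; here it may be arbitrary.

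\begin{definition}[$d$-RPAV~\cite{sg}]
For a real number $d\ge1$, $d$-RPAV is the Thiele rule with weights $w_j=d/(j+d-1)$. PAV is the case $d=1$.
\end{definition}

These weights are positive and strictly decreasing, with $w_1=1$.

\subsection{Notations}

The manipulator is voter $i$, with truthful ballot $P_i$. A \emph{drop} is a ballot $A_i\subsetneq P_i$, and the candidates in $P_i\setminus A_i$ are called \emph{dropped}. Voter $i$ knows the ballots $P_F$ of a set $F\subseteq N\setminus\{i\}$ of $f$ voters. The other $u=n-f-1$ voters are \emph{unknown}, and a \emph{completion} $Q$ assigns a ballot to each of them. We write $B+c$ for $B\cup\{c\}$.

\subsection{Definitions of Strategy-Proofness and Vulnerability}

\begin{definition}[Safe and Profitable Drops]
Given $P_i$ and $P_F$, a drop $A_i$ is \emph{safe} if every completion $Q$ satisfies
\[
\mathcal R(A_i,P_F,Q)\cap P_i\ \supseteq\ \mathcal R(P_i,P_F,Q)\cap P_i .
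\]
It is \emph{profitable} if this containment holds strictly for some completion $Q$.
\end{definition}

These are Conditions~1 and~2 of~\cite[Definition~15]{sg}.

\begin{definition}[$f$-S-RASProof-DC~\cite{sg}]
A rule is \emph{$f$-superset risk-avoiding strategy-proof under dropping candidates} ($f$-S-RASProof-DC) if no choice of $i$, $P_i$, $F$ and $P_F$ with $|F|=f$ admits a drop that is both safe and profitable. Its \emph{S-RASProof-DC degree} is the least $f\in\{0,\dots,n-1\}$ for which this fails, or $n$ if there is none.
\end{definition}

\section{Bounding the S-RASProof-DC Degree of the PAV Rule}
\label{sec:pav}

We begin with PAV, where the argument is easiest to picture. The following statement is the case $d=1$ of Theorem~\ref{thm:main} below.

\begin{theorem}[Sinay and Gonen]
\label{thm:pav}
Let $1\le k<m$. With any fixed tie-breaking order, PAV is $f$-S-RASProof-DC for every integer $f$ with $0\le f\le\lfloor n/(k+1)\rfloor-1$.
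\end{theorem}

\begin{example}
\label{ex:walk}
Let $n=6$, $k=2$ and $C=\{a,g,z\}$, with ties favoring $\{a,g\}$. Voter $i$ has $P_i=\{a,g\}$, knows one ballot $\{g\}$, and considers $A_i=\{a\}$. Let the four unknown voters start with $\{a,g\}$, delete $g$ one by one, and then add $z$ one by one. Candidate $a$ is elected throughout, and the lead of $\{a,g\}$ over $\{a,z\}$ develops as follows.
\[
\renewcommand{\arraystretch}{1.25}
\setlength{\arraycolsep}{4pt}
\begin{array}{l|ccccccccc}
\text{unknown approvals of } g & 4&3&2&1&0&0&0&0&0\\
\text{unknown approvals of } z & 0&0&0&0&0&1&2&3&4\\ \hline
\text{lead under } A_i & 3&\frac52&2&\frac32&1&\frac12&0&-\frac12&-1\\
\text{lead under } P_i & \frac72&3&\frac52&2&\frac32&1&\frac12&0&-\frac12
\end{array}
\]
The truthful ballot makes up for one step. So at the first completion where $g$ loses under $A_i$, the eighth, it still wins under $P_i$.
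\end{example}

With two known ballots $\{g\}$, the same drop is safe and profitable~\cite[Example~2]{sg}, so the bound cannot be increased in general.

\section{A Short Proof of the General Bound: The $d$-RPAV Rule}
\label{sec:drpav}

In a larger election, voter $i$ may drop several candidates, and the known ballots may hand the contested seat to a candidate other than $g$ or $z$. The argument of Example~\ref{ex:walk} survives if we record only whether the holder of that seat is dropped.

\newcommand{\textThmMain}{Let $d\ge1$ and $1\le k<m$. With any fixed tie-breaking order, $d$-RPAV is $f$-S-RASProof-DC for every integer $f$ with
\[
0\le f\le\left\lfloor\frac{dn}{k+2d-1}\right\rfloor-1 .
\]
More precisely, for such $f$, no drop is safe if $k\ge2$, and no drop is profitable if $k=1$.}

\begin{theorem}[Sinay and Gonen]
\label{thm:main}
\textThmMain
\end{theorem}

\begin{proofsketch}
The bound on $f$ is equivalent to $f+1\le uw_k$: the unknown voters, at their smallest marginal weight, match everyone else at full weight. For $k\ge2$, let them all approve a block $B$ of $k-1$ candidates that meets $A_i$. They withdraw their approvals from a dropped candidate one at a time, and then give them to a candidate outside $P_i$ one at a time. The block is always elected. Under $A_i$, the last seat passes at some step from a dropped candidate to one that is not dropped. This step costs the former holder at most $w_k$ against any rival, while truthful voting gives it at least $w_k$ against every rival that is not dropped. Under $P_i$, the seat therefore stays with a dropped candidate. Appendix~\ref{app:proofs} gives the details and the case $k=1$.
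\end{proofsketch}

\begin{remark}
The formula for the weights is used only to rewrite the bound on $f$. For $k\ge2$, the same proof shows that no drop is safe under any Thiele rule with $1=w_1>w_2\ge\dots\ge w_k>0$ and a fixed tie-breaking order, provided that $f+1\le(n-f-1)w_k$.
\end{remark}

\section{Conclusions and Future Work}
\label{sec:conclusions}

The bound of Sinay and Gonen follows from two facts. The unknown voters are numerous enough to move one seat away from the dropped candidates while holding the others fixed, and they can do so in steps that the manipulator's truthful ballot would offset. For $k\ge2$ and $f$ within the bound, this gives for each drop a list of $2u+1$ completions that contains a witness against its safety, whatever the known ballots are.

Like the original proof, ours relies on the superset notion of safety: the lost candidate may be replaced by another whom the voter approves. It would be interesting to know whether a similar sequence yields the same bound when safety requires only that the \emph{number} of approved winners never decrease.

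\begin{thebibliography}{10}

\bibitem{barbera}
Barber\`a, S.: Pivotal voters: A new proof of Arrow's theorem. Economics Letters \textbf{6}(1), 13--16 (1980)

\bibitem{bst}
Bu, X., Song, J., Tao, B.: On existence of truthful fair cake cutting mechanisms. Artificial Intelligence \textbf{319}, 103904 (2023)

\bibitem{cwx}
Conitzer, V., Walsh, T., Xia, L.: Dominating manipulations in voting with partial information. In: Proceedings of AAAI (2011). arXiv:1106.5448

\bibitem{geanakoplos}
Geanakoplos, J.: Three brief proofs of Arrow's impossibility theorem. Economic Theory \textbf{26}(1), 211--215 (2005)

\bibitem{hst}
Hartman, E., Segal-Halevi, E., Tao, B.: It's not all black and white: Degree of truthfulness for risk-avoiding agents. arXiv:2502.18805 (2025)

\bibitem{lmn}
Lackner, M., Maly, J., Nardi, O.: Free-riding in multi-issue decisions. arXiv:2310.08194 (2023)

\bibitem{peters}
Peters, D.: Proportionality and strategyproofness in multiwinner elections. In: Proceedings of AAMAS (2018)

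\bibitem{sg}
Sinay, D., Gonen, R.: Trading proportionality for strategic robustness in multi-winner approval voting. arXiv:2607.24676 (2026)

\bibitem{tsiaxiras}
Tsiaxiras, J.: Strategic voting under incomplete information in approval-based committee elections. MSc thesis, University of Amsterdam, ILLC report MoL-2021-09 (2021)

\bibitem{yoshimura}
Yoshimura, T.: Safe manipulation of tops-only voting rules. arXiv:2611.18282 (2026)

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:drpav}}
\label{app:proofs}

Since $f$ is an integer, the upper bound in Theorem~\ref{thm:main} says that $(f+1)(k+2d-1)\le dn$. Subtracting $d(f+1)$ and dividing by $k+d-1$ turns this into
\begin{equation}
\label{eq:bound}
f+1\le u\,w_k .
\end{equation}

\begin{lemma}
\label{lem:common}
Assume $k\ge2$ and~\eqref{eq:bound}. Suppose that the unknown ballots together name at most $k$ candidates, and that some candidate $a$ is on all of them and on the ballot cast by $i$. Then every candidate who is on all unknown ballots is elected.
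\end{lemma}

\begin{proof}
Suppose that the winning committee $W$ omits such a candidate $b$, and take $b=a$ if $a\notin W$. At most $k-1$ of the named candidates are in $W$, so some $e\in W$ is on no unknown ballot. Replace $e$ by $b$. Each unknown voter gains at least $w_k$, and each voter in $F$ loses at most $1$. The new committee contains $a$, so voter $i$ loses at most $w_2<1$. The score therefore rises by more than $uw_k-f-1\ge0$, a contradiction.
\qed
\end{proof}

\medskip
\noindent\textbf{Theorem~\ref{thm:main}.} {\itshape\textThmMain}

\begin{proof}
Fix $P_F$, $P_i$ and a drop $A_i$. If $k=1$, the drop can be profitable only at a completion where the truthful winner is outside $P_i$. But the drop leaves that winner's score unchanged and raises no other score, so the winner stays the same. Now let $k\ge2$.

\medskip
\noindent\textbf{Step 1: A sequence of completions.}
Since $\emptyset\ne A_i\subsetneq P_i\subsetneq C$, we can pick $a\in A_i$, $g\in P_i\setminus A_i$ and $z\in C\setminus P_i$. Since $2\le k<m$, we can pick a set $B\subseteq C\setminus\{g,z\}$ of $k-1$ candidates that contains $a$.

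Start with all unknown ballots equal to $B+g$. Delete $g$ from them one at a time, and then add $z$ to them one at a time, ending with all equal to $B+z$. These ballots are nonempty proper subsets of $C$, and no completion in the sequence names more than $k$ candidates. So Lemma~\ref{lem:common} applies throughout, whether $i$ reports $A_i$ or $P_i$. It shows that $B$ is always elected, and that the one remaining seat goes to $g$ at the start and to $z$ at the end.

As $g$ is dropped and $z$ is not, there are consecutive completions $Q,Q'$ such that, when $i$ reports $A_i$, the remaining seat goes to a dropped candidate $x$ at $Q$, and to a candidate who is not dropped at $Q'$.

\medskip
\noindent\textbf{Step 2: The drop backfires at $Q'$.}
Let $c\notin B$ be any candidate who is not dropped. At $(A_i,P_F,Q)$, the winner $B+x$ beats $B+c$. We follow the lead $\mathrm{score}(B+x)-\mathrm{score}(B+c)$ through two changes.
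\begin{itemize}
\item \emph{Replacing $Q$ by $Q'$ lowers the lead by at most $w_k$.} Among the committees containing $B$, just one changes its score, either $B+g$ or $B+z$, and it does so by $w_k$.
\item \emph{Replacing $A_i$ by $P_i$ raises the lead by at least $w_k$.} If $c\notin P_i$, the contribution of voter $i$ to the lead goes from $0$ to at least $w_k$. Otherwise $c\in A_i$, and it goes from at most $-w_k$ to $0$.
\end{itemize}
Overall the lead has not decreased, and the tie-breaking order is fixed, so $B+x$ still beats $B+c$ at $(P_i,P_F,Q')$. This holds for every such $c$. Hence at $Q'$ the remaining seat goes to a dropped candidate when $i$ reports $P_i$. This candidate belongs to $P_i$ and, by the choice of $Q'$, is not elected when $i$ reports $A_i$. The drop is not safe.
\qed
\end{proof}

\end{document}
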